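# DOES IT MATTER WHICH POINTS ARE LABELLED? A LARGE DIMENSIONAL ANSWER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The large dimensional analysis of semi-supervised learning in [1] involves the labelled set only through its size, because that set is random. We ask what changes when it is chosen. For a balanced mixture of two isotropic Gaussians, with sample size $n$ proportional to the dimension, we prove that the posterior means of the missing labels follow one and the same diffusion, whatever the adaptive order in which labels are requested. If the labelled set is chosen in one shot, all choices of a given size have the same limiting Bayes accuracy exactly when spectral clustering fails. Otherwise, we compute the best and the worst. If it is chosen sequentially, the choice matters in both regimes, and uncertainty sampling is optimal for every labelled fraction. The diffusion limit and the exact values use $o(n)$ additional random labels. The upper bounds need none.

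*Index Terms*— semi-supervised learning, large dimensional statistics, label selection, TAP free energy.

## 1. INTRODUCTION

Semi-supervised learning is motivated by the cost of labels, so one would like to spend them on the right points. Mai and Couillet [1, 2] computed the large dimensional accuracy of Laplacian and centered regularization on a Gaussian mixture, and Lelarge and Miolane [3] computed the Bayes accuracy. In all these results the labelled points are drawn at random.

The distance concentration stressed in [1] suggests that this may cost nothing. If all points are almost equidistant, perhaps all labelled sets of a given size are equally good, and graph-based selection rules [4, 5] have nothing to select. Yet there are exponentially many such sets, and [1] also shows that tiny fluctuations of the distances carry usable information. We settle this question for the Bayes classifier on the isotropic two-class model of [1].

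Earlier work on choosing labels in large dimensions concerns other models or particular learners. Uncertainty sampling [6] can be worse than random sampling for logistic regression, including on truncated Gaussian mixtures [7]. Non-rigorous replica bounds are available for the perceptron [8], and exact asymptotics for iterated empirical risk minimization [9] and online selection [10]. Here the unlabelled points are themselves informative, the posterior is not log-concave, and the selection rule may depend arbitrarily on the data. This last feature rules out the leave-one-out analysis behind [3].

Our proof compares the TAP approximation [11] of the posterior entropy with its true value, in the spirit of the area theorem of coding theory [12]. It borrows the conditional second moment method from [13], the Gaussian comparison bound on the TAP Hessian from [14], and the comparison of tails from [15]. TAP approximations along a fixed revealing order are used for sampling in [16].

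Section 2 recalls the case of random labels. Section 3 presents the selection protocol and the results, which are proved in Section 4.

## 2. BACKGROUND

### 2.1. Model and notation

**Assumption 1.** *The columns of $X\in\mathbb R^{p\times n}$ are $x_i=y_i\mu+z_i$. The labels $y_i$ are uniform on $\{\pm1\}$, $z_i\sim\mathcal N(0,I_p)$, and $\mu$ is uniform on the sphere of radius $\sqrt\lambda$, all independently. The constant $\lambda>0$ is known, and $n/p\to c\in(0,\infty)$.*

This is the model of [1] with class means $\pm\mu$ in a random direction. *Accuracy* is the probability of correctly classifying a fresh sample. We write $\Phi$ for the standard normal distribution function, $\nu(f)=\int f\,d\nu$, and

$$v(m)=1-m^2,\qquad b=\frac{\lambda}{1+c\lambda},\qquad \bar q=\lambda-b,\qquad \varphi(s)=\frac1c\Big(\frac1b-\frac1{\lambda-s}\Big).$$

On $[0,\bar q]$, the function $\varphi$ is strictly concave and decreases from $1$ to $0$.

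The posterior mean of a sign observed in Gaussian noise, as a function of the signal-to-noise ratio $s$, is the diffusion on $[-1,1]$ with generator $\mathcal Lf=\frac12v^2f''$. With $B_s\sim\mathcal N(0,s)$, its semigroup is

$$P_sf(\tanh h)=e^{-s/2}\,\mathbb E\Big[\frac{\cosh(h+B_s)}{\cosh h}f(\tanh(h+B_s))\Big].\tag{1}$$

By the addition formulas, $P_s$ preserves smoothness on $[-1,1]$, uniformly for bounded $s$. By coupling, it preserves monotone functions of $|m|$. Let $\pi_s=\delta_0P_s$ and

$$\psi(s)=\pi_s(v)=\int_{\mathbb R}\frac{e^{-s(1+\omega^2)/2}}{2\cosh(\pi\omega/2)}\,d\omega .$$

The function $\psi$ is convex and strictly decreasing, with $\psi(0)=1$ and $\psi'(0)=-1$.

### 2.2. Randomly placed labels

By convexity, for $t\in(0,1]$ the equation $(1-t)\psi=\varphi$ has a unique root $q_t\in(0,\bar q]$. As $t\downarrow0$, this root decreases to the largest root $q$ of $\psi=\varphi$. Since $\varphi'(0)=-1/(c\lambda^2)$,

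$$q=0\iff c\lambda^2\le1 .$$

This is the regime where spectral clustering fails, in that the leading eigenvector of $X^{\mathsf T}X$ is asymptotically uncorrelated with $y$ [17].

**Theorem 1** ([3], Theorem 1, Lemma 1 and the proof of Theorem 2). *Under Assumption 1, reveal each label independently with probability $t>0$, and let $\bar\mu$ be the posterior mean of $\mu$. Then $\|\bar\mu\|^2$ and $\bar\mu^{\mathsf T}\mu$ tend to $q_t$ in probability. The label of a fresh sample $x$ has posterior mean $\tanh(x^{\mathsf T}\bar\mu)+o_P(1)$, and the Bayes accuracy tends to $\Phi(\sqrt{q_t})$.*

## 3. PROPOSED METHOD

### 3.1. Choosing the labelled set

A *strategy* requests labels one at a time. Each request may depend on $X$, on the labels seen so far and on internal randomness. We group the requests into stages $1,\dots,N$ of at most $\lceil n/N\rceil$ requests each, without restricting adaptivity inside a stage.

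We also supply two kinds of *auxiliary labels*.

- A preliminary stage $0$ reveals each label independently with probability $t$.
- Every stage, including stage $0$, ends with a *spot check*. An integer $L$ is drawn uniformly from $\{0,\dots,\lfloor n^{1/3}\rfloor\}$, and the labels at $L$ independent uniform positions are revealed.

We will let $t\to0$ and $N\to\infty$ slowly, so there are $o(n)$ auxiliary labels. A learner may ignore them. Our upper bounds on accuracy therefore hold without them, and for every classifier, including those of [1].

Let $\mathcal F_a$ be the information available after stage $a$, including $X$ and the internal randomness. Let $m^a=\mathbb E[y\mid\mathcal F_a]$, and let $\mathcal P_a$ be the Bayes accuracy given $\mathcal F_a$.

> **Algorithm 1** Semi-supervised uncertainty sampling
>
> 1. **Input:** data $X$ and labelled fraction $\eta\in(0,1)$.
> 2. Run stage $0$.
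> 3. For $a=0,\dots,\lceil\eta N\rceil-1$, request the $\lceil n/N\rceil$ missing labels with the smallest $|m_j^a|$, then run the spot check.
> 4. **Output:** the Bayes classifier given $X$ and the revealed labels.

### 3.2. Performance Analysis

Fix an $\mathcal F_0$-measurable set of indices $A$. Define $\nu_a=\frac1n\sum_j\delta_{m^a_j}$, where the sum runs over the $j\in A$ still unlabelled after stage $a$. Let $\kappa_a$ be the part of this sum coming from points labelled during stage $a+1$.

**Theorem 2** (One diffusion for all strategies). *Under Assumption 1, there are sequences $t\to0$ and $N\to\infty$, with $Nn^{1/3}=o(n)$, for which the following holds. Every strategy has random times $0\le Q_0\le\dots\le Q_N\le\bar q$ such that, uniformly in the strategy, in $A$ and in $k$:*

*(i) $Q_0\to q$, $\max_a(Q_{a+1}-Q_a)\to0$, and the empirical law of the entries of $m^0$ tends to $\pi_q$, all in probability;*

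*(ii) $\mathcal P_k=\Phi(\sqrt{Q_k})+o_P(1)$ and $\frac1n\sum_{j=1}^n v(m_j^k)=\varphi(Q_k)+o_P(1)$;*

*(iii) for every continuous $f$,*

$$\nu_k(f)=\nu_0(P_{Q_k-Q_0}f)-\sum_{a<k}\kappa_a(P_{Q_k-Q_a}f)+o_P(1).\tag{2}$$

A strategy thus acts only by removing particles from a diffusing population. Any other feature of the chosen points, such as their degrees or mutual distances, has no further effect. We use these sequences $t,N$ from now on.

A *one-shot design* is an $\mathcal F_0$-measurable set $S$ of $\lfloor\eta n\rfloor$ points. Any rule based on the similarity graph is an example. Let $\nu^+$ be $\pi_q$ with the mass $\eta$ nearest to $0$ removed, and $\nu^-$ be $\pi_q$ with the mass $\eta$ farthest from $0$ removed.

**Theorem 3** (One-shot designs). *Let Assumption 1 hold and $\eta\in(0,1)$. Each equation*

$$\nu^\pm(P_{s-q}v)=\varphi(s)$$

*has a unique root $Q^\pm\in(q,\bar q)$. For every one-shot design, the Bayes accuracy $\mathcal P$ given $X$, $y_S$ and the auxiliary labels satisfies*

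$$\Phi(\sqrt{Q^-})-o_P(1)\le\mathcal P\le\Phi(\sqrt{Q^+})+o_P(1),$$

*and both bounds are attained. If $c\lambda^2\le1$, then $Q^-=q_\eta=Q^+$. If $c\lambda^2>1$, then $Q^-<q_\eta<Q^+$.*

The guess suggested by distance concentration is therefore correct for one-shot designs exactly up to the spectral threshold.

For sequential strategies, fold all measures onto $[0,1]$ by $m\mapsto|m|$. A *flow* is a finite measure $\kappa$ on $[q,\bar q]\times[0,1]$ such that, for all $s\in[q,\bar q]$,

$$\nu_s:=\pi_s-\int_{u\le s}\delta_xP_{s-u}\,\kappa(du,dx)\ \ge0,\qquad \nu_s(v)=\varphi(s).\tag{3}$$

Its *cost* is $\eta_\kappa(s)=\kappa([q,s]\times[0,1])$. It is *greedy* if $\nu_s([0,x))=0$ at every point $(s,x)$ of the support of $\kappa$.

**Theorem 4** (Sequential strategies). *Let Assumption 1 hold and $\eta\in(0,1)$.*

*(i) Greedy flows exist, and all have the same cost $\eta^\ast$. This cost is a continuous increasing bijection from $[q,\bar q]$ to $[0,1]$. Let $Q^\ast$ be its inverse.*

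*(ii) Every strategy with at most $\eta n$ requests has accuracy at most $\Phi(\sqrt{Q^\ast(\eta)})+o(1)$, and Algorithm 1 attains this value.*

*(iii) $Q^\ast(\eta)>q_\eta$. Moreover, for $s$ in some interval $[q,s_1]$ with $s_1>q$,*

$$\int_q^s\psi(s-u)\,d\eta^\ast(u)=\psi(s)-\varphi(s).\tag{4}$$

Below the spectral threshold, sequential choice thus strictly beats every one-shot design. Above it, recall that random labelling needs the fraction $(\psi(s)-\varphi(s))/\psi(s)$ to reach accuracy $\Phi(\sqrt s)$. By (4), the ratio of the optimal budget to this one tends to $\psi(q)\le e^{-q/2}$ as $s\downarrow q$.

## 4. PROOFS

### 4.1. A scalar inequality

Let $\chi(m)=m/\operatorname{artanh}m$, extended continuously to $[-1,1]$, and let $K=v\chi$. Then $v^2\le K$.

**Lemma 1.** *For $s\in[q,\bar q]$ with $s>0$, we have $c(\lambda-s)^2\pi_s(K)\le1-s/\lambda$.*

*Proof.* Let $g(x)=\sinh x\tanh x/x$. Since $\tanh x/x\le1$,

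$$g'(x)\ge\frac{\sinh x}{x\cosh^2x}=K(\tanh x)\cosh x .$$

Gaussian integration by parts gives $1-\psi(s)=e^{-s/2}\mathbb E[B_sg(B_s)]\ge s\,\pi_s(K)$. For $s\ge q$, we also have $1-\psi(s)\le1-\varphi(s)=s/(c\lambda(\lambda-s))$. ∎

Since $\mathcal Lv=-v^2$ and $\varphi'(s)=-1/(c(\lambda-s)^2)$, it follows that

$$\nu(\mathcal Lv)>\varphi'(s)\qquad\text{for } q<s\le \bar q\text{ and }0\le\nu\le\pi_s.\tag{5}$$

### 4.2. Preliminaries

Fix $t\in(0,1)$ and $N$, and put $\varepsilon=1/N$ and $\beta=b/p$. Until the end of Subsection 4.5, $o(\cdot)$ is meant in probability as $p\to\infty$, along an arbitrary sequence of strategies and sets $A$. This gives the required uniformity. Constants $C$ and $u_0$ depend only on $\lambda,c,t$. We write $n=cp$, which changes only the error terms.

At stage $a$ we use the following notation:

- $m=m^a$, $v_j=v(m_j)$, $V=\sum_jv_j$ and $\xi=y-m$;
- $\delta=m^{a+1}-m$ and $D=\|\delta\|^2$;
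- $U$ is the unlabelled set, and $h_j=\operatorname{artanh}m_j$ for $j\in U$;
- $I\subset U$ is the set labelled in stage $a+1$, so $|I|\le2\varepsilon n$, and $T$ is the list of its labels in the order revealed;
- $\Pi=\prod_j\Pi_j$ is the product law on $\{\pm1\}^n$ with mean $m$.

Define $\ell\in[b,\lambda]$ by the equivalent relations

$$\frac1\ell=\frac1b-\frac Vp,\qquad 1-\beta V=\frac b\ell,\qquad \varphi(\lambda-\ell)=\frac Vn.\tag{6}$$

**(a) Orthogonality.** The pinning lemma [18, 19] applies to any law on $\{\pm1\}^n$. It states that revealing $L$ independent uniform coordinates, with $L$ uniform on $\{0,\dots,L_0-1\}$, leaves a conditional covariance of expected squared Frobenius norm at most $2n^2/L_0$. Hence $\Gamma_a=\operatorname{Cov}(y\mid\mathcal F_a)$ satisfies $\|\Gamma_a\|_F=O_P(n^{5/6})$.

Given $\mathcal F_a$, both $\xi$ and $\delta$ are centered, with covariance at most $\Gamma_a$. So $w^{\mathsf T}\xi$ and $w^{\mathsf T}\delta$ are $o(n)$ for every $\mathcal F_a$-measurable $w$ with $\|w\|^2=O_P(n)$. Using $\xi_j^2=v_j-2m_j\xi_j$, we get

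$$\|\xi\|^2=V+o(n),\qquad D=V_a-V_{a+1}+o(n).\tag{7}$$

We may also take $w=(h_j)_{j\in U}$. Indeed, requests depend on $y$ only through revealed labels, so $m_j=\mathbb E[\tanh(x_j^{\mathsf T}\mu)\mid\mathcal F_a]$ for $j\in U$. Jensen's inequality then gives $h_j^2\le\mathbb E[(x_j^{\mathsf T}\mu)^2\mid\mathcal F_a]$.

**(b) Decoupling.** Let $\Sigma$ record $A$, $U$ and the $h_j$ rounded to $n^{-1}\mathbb Z\cap[-n,n]$. Rounding changes only the error terms, and we suppress it. The entropy of $\Sigma$ is $O(n\log n)$, and the law of $X$ has relative entropy at most $\lambda n/2$ from the standard Gaussian law. So the law of $X$ given $\Sigma$ has expected relative entropy $O(n\log n)$.

Talagrand's Gaussian inequality $W_2^2\le2\,\mathrm{KL}$ [20] now provides a standard Gaussian matrix $Z$, *independent of $\Sigma$*, with $\mathbb E\|X-Z\|_F^2=O(n\log n)$. We generate $Z$ from $(X,\Sigma)$ and fresh randomness, so conditioning on it leaves the posterior unchanged. Since $\|X-Z\|_F^2\|\Gamma_a\|=o(n^2)$,

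$$\|(X-Z)\xi\|=o(n),\qquad\|(X-Z)\delta\|=o(n).\tag{8}$$

**(c) Comparing likelihoods.** Let $g\ge0$ be a function on $\{\pm1\}^n$, determined by $\mathcal F_a$ and $Z$, with $\mathbb E\sum_{y'}g(y')\le1$. Markov's inequality gives

$$\log g(y)\le\log\mathbb P(y\mid\mathcal F_a)+o(n).\tag{9}$$

This holds simultaneously for polynomially many $g$. Using a grid, we may therefore choose bounded real parameters after seeing $y$. The same argument applies to pairs of label vectors and to $T$. In these two cases we also condition on the positions of the next spot check, which are independent of $y$.

**(d) The posterior of $\mu$.** Since $Xy\sim\mathcal N(n\mu,nI_p)$ given $\mu$, both $\|\beta Xy\|^2$ and $\beta\mu^{\mathsf T}Xy$ tend to $\bar q$. Given $(X,y)$, the component of $\mu$ orthogonal to $Xy$ has a uniform direction. With (a), the mean $\bar\mu=\mathbb E[\mu\mid\mathcal F_a]$ therefore satisfies

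$$\|\bar\mu-\beta Xm\|=o(1),\qquad\|\bar\mu\|^2=\bar q-\beta\mathcal E+o(1),\qquad\text{where }\mathcal E=\beta\|X\xi\|^2.\tag{10}$$

For the same reasons, two independent posterior samples of $\mu$ have inner product $\|\bar\mu\|^2+o(1)$ with each other and with $\bar\mu$.

### 4.3. The entropy gap

Let $\operatorname{Ent}(m)$ be the entropy of a sign with mean $m$, and let $H_a=-\log\mathbb P(y\mid\mathcal F_a)$. The gap between the TAP entropy and $H_a$ is

$$G_a=\sum_j\operatorname{Ent}(m_j)+\frac p2\log\frac\ell b-\frac{\mathcal E}2-H_a .$$

We show that this gap starts near zero, cannot become negative and can hardly increase. The inequalities that prevent its increase are then nearly tight, and this identifies the diffusion. Note that $-\log\Pi(y)=\sum_j\operatorname{Ent}(m_j)+o(n)$ by (a).

**Lemma 2.** *We have $G_a\ge-o(n)$. If $G_a\le n$, then $|\mathcal E-\ell V|\le C\sqrt{n(G_a)_+}+o(n)$.*

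*Proof.* For $|u|\le u_0$ small, apply (9) to

$$g(y)=\Pi(y)\big(1-(1+u)\beta\|\xi\|^2\big)_+^{p/2}\exp\big(\tfrac12(1+u)\beta\|Z\xi\|^2\big).$$

Integrating over $Z$ shows that $\mathbb E\sum g\le1$. By (6)–(8),

$$G_a+o(n)\ge\tfrac p2\log(1-u\ell V/p)+\tfrac u2\mathcal E\ge\tfrac u2(\mathcal E-\ell V)-Cu^2n .$$

Take $u=0$ for the first claim, and optimize over $u$ for the second. ∎

**Lemma 3.** *For $A=\{1,\dots,n\}$, we have $\nu_0\to(1-t)\pi_{q_t}$. Moreover, $\lambda-\ell_0\to q_t$ and $G_0=o(n)$.*

*Proof.* The first spot check changes the law of the labelled set by $o(1)$ in total variation, so we ignore it. Let $\bar\mu^{(i)}$ and $\bar\mu^{(ij)}$ be the posterior means computed without the indicated samples.

By Theorem 1, $m_i=\tanh(x_i^{\mathsf T}\bar\mu^{(i)})+o(1)$ for unlabelled $i$. Also,

$$\mathbb E\|\bar\mu^{(i)}-\bar\mu^{(ij)}\|^2=\mathbb E\|\bar\mu^{(i)}\|^2-\mathbb E\|\bar\mu^{(ij)}\|^2\to0 .$$

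Two unlabelled entries of $m$ are thus asymptotically independent with law $\pi_{q_t}$. This proves the first claim, and (6) gives the second.

By (10), $G_0=n\Psi(t,q_t)-H_0+o(n)$, where

$$\Psi(t,s)=(1-t)\pi_s(\operatorname{Ent})+\frac1{2c}\Big(\log\frac{\lambda-s}b-\frac{\lambda-s}b+1\Big).$$

The derivative $\partial_s\Psi=\frac12(\varphi-(1-t)\psi)$ vanishes at $q_t$, and $\Psi(1,\bar q)=0$. Hence $\Psi(t,q_t)=\int_t^1\pi_{q_u}(\operatorname{Ent})\,du$.

On the other hand, $-\frac{d}{dt}\mathbb EH_0$ is the sum over $i$ of the entropy of $y_i$ given $X$ and the other revealed labels. By Theorem 1 and dominated convergence, $\mathbb EH_0/n$ tends to the same integral.

Finally, $H_0/n$ is uniformly integrable, and it is at most $\Psi(t,q_t)+o(1)$ by Lemma 2. It therefore converges to $\Psi(t,q_t)$ in probability. ∎

Put $\gamma=q_t/(2\lambda)$. Call stage $a$ *stable* if

$$\frac{\ell^2}p\sum_jK(m_j)\le1-\gamma .$$

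The next lemma shows that a few cleverly chosen labels cannot then trigger a large move of the posterior.

**Lemma 4.** *If stage $a$ is stable and $G_a\le n$, then $D^2/n\le C\big(\sqrt{n(G_a)_+}+\varepsilon n\big)+o(n)$.*

*Proof.* Let $y'$ be an independent copy of $y$ given $\mathcal F_{a+1}$, and put $\xi'=y'-m$. By (a) at stage $a+1$, $\xi^{\mathsf T}\xi'=D+o(n)$. By (10), $\beta\|X\xi'\|^2=\mathcal E+o(n)$.

Up to a term independent of $y$, $\log\mathbb P(y\mid X)$ is a $\sqrt\lambda$-Lipschitz function of $\|Xy\|$. By (d), it differs by $o(n)$ between $y$ and $y'$. As $T$ takes at most $2^{2\varepsilon n}$ values,

$$\log\mathbb P(y,y'\mid\mathcal F_a)=\log\frac{\mathbb P(y\mid\mathcal F_a)\,\mathbb P(y'\mid\mathcal F_a)}{\mathbb P(T\mid\mathcal F_a)}\le-2H_a+2\varepsilon n+o(n).$$

The Kearns–Saul inequality [21] states that a sign $Y$ with mean $m$ satisfies $\mathbb Ee^{s(Y-m)}\le e^{\chi(m)s^2/2}$ for all real $s$. Let $M$ be the Gram matrix of $\xi,\xi'$, and set

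$$g(y,y')=\Pi(y)\Pi(y')\,e^{\theta\xi^{\mathsf T}\xi'-\frac{\theta^2}2\sum_j\chi(m_j)\xi_j^2}\,\det(I_2-\beta'M)^{p/2}\,e^{\frac{\beta'}2(\|Z\xi\|^2+\|Z\xi'\|^2)}$$

when $\beta'M\prec I_2$, and $g=0$ otherwise. Integrating over $Z$ and then summing over $y'$ gives $\mathbb E\sum g\le1$. So (9) yields

$$\theta D-\frac{\theta^2}2\sum_jK(m_j)+\frac p2\log\frac{(1-\beta'V)^2-\beta'^2D^2}{(1-\beta V)^2}-\Big(1-\frac{\beta'}\beta\Big)\mathcal E\le2G_a+2\varepsilon n+o(n).$$

By (7) we may assume $D\le V$. Put $x=\ell D/p=\beta D/(1-\beta V)$, and choose $\beta'\in[0,\beta]$ with $1-\beta'V=(1-\beta V)\sqrt{1+x^2}$. The logarithm is then nonnegative, and

$$(1-\beta'/\beta)\,\ell V=p\big(\sqrt{1+x^2}-1\big)\le\ell^2D^2/(2p).$$

Taking $\theta=\ell^2D/p$ and using stability, we obtain

$$\gamma\ell^2D^2/(2p)\le2G_a+|\mathcal E-\ell V|+2\varepsilon n+o(n).$$

Lemma 2 concludes the proof. ∎

### 4.4. The effect of one stage

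For a small constant $\rho>0$, let $J=I\cup\{j:|\delta_j|>\rho\}$ and

$$R(w)=\Big|\sum_{j\in I}w_j\xi_j\Big|+\Big|\sum_{j\notin J}w_j\delta_j^2-\frac{\ell^2D}p\sum_jw_jv_j^2\Big|+\sum_{j\in J\setminus I}\delta_j^2 .$$

Let $R_a$ be the supremum of $R(w)$ over $w_j=f(m_j)$ and $w_j=1_{j\in A}f(m_j)$, where $f$ is $1$-Lipschitz and $|f|\le1$. Put $\sigma_a=G_a-G_{a+1}$.

**Lemma 5.** *If $\varepsilon\le\rho^4$ and $D\le\rho^4n$, then for $0\le u\le u_0$,*

$$\tfrac u2R_a\le\sigma_a+C(u^2+\sqrt\rho)(D+\varepsilon n)+o(n).\tag{11}$$

*Proof.* By taking finite nets, it suffices to treat one $w$. Let $d_j$ be the relative entropy of a sign with mean $m_j+\delta_j$ from a sign with mean $m_j$. By (a), (6) and (7), the four terms in the definition of $G_a$ decrease respectively by

$$\sum_{j\in U}d_j,\qquad \tfrac12\ell D+O(D^2/n),\qquad-\tfrac12\beta\|X\delta\|^2,\qquad\log\mathbb P(T\mid\mathcal F_a),$$

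up to $o(n)$. For $j\in I$ we have $d_j=-\log\Pi_j(y_j)$. Thus $\sigma_a=\sigma'+\sigma''+O(D^2/n)+o(n)$, where

$$\sigma'=\log\frac{\mathbb P(T\mid\mathcal F_a)}{\prod_{j\in I}\Pi_j(y_j)},\qquad2\sigma''=2\sum_{j\in U\setminus I}d_j+\ell D-\beta\|X\delta\|^2 .$$

*The term $\sigma'$.* The product law with means $\tanh(h_j\pm uw_j)$ induces a law on $T$. Comparing it with the true law as in (9) gives

$$\sigma'\ge u\Big|\sum_{j\in I}w_j\xi_j\Big|-u^2\varepsilon n-o(n).\tag{12}$$

*The term $\sigma''$.* Define $\Sigma$-measurable weights $\omega_j\in[\rho,C]$ by $1/\omega_j=1/(v_j+2\rho)\mp uw_j$. Put $\Omega=\frac1p\sum_j\omega_j$ and $Y=\sum_{j\notin J}\delta_j^2/\omega_j$.

For a set $\mathcal T$ of unit vectors and $g\sim\mathcal N(0,I_n)$, Gordon's inequality [22] states that

$$\mathbb E\sup_{z\in\mathcal T}\|Zz\|\le\sqrt p+\mathbb E\sup_{z\in\mathcal T}g^{\mathsf T}z .$$

Take for $\mathcal T$ the unit vectors $z$ such that $\sum_{j\notin J'}z_j^2/\omega_j\le r$ for some set $J'$ with $|J'|\le3\rho^2n$. By Cauchy–Schwarz,

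$$g^{\mathsf T}z\le\Big(r\sum_j\omega_jg_j^2\Big)^{1/2}+\Big(3\rho^2n\sum_jg_j^4\Big)^{1/4}.$$

Our set $J$ has at most $3\rho^2n$ elements. Gaussian concentration and a grid of values of $r\le1/\rho$ therefore give

$$\|Z\delta\|\le\sqrt p\,\big(\sqrt D+\sqrt{\Omega Y}+C\sqrt{\rho D}\big)+o(n).$$

Define $\ell'$ by $1/\ell'=1/b-\Omega$. Cauchy–Schwarz gives $b(\sqrt D+\sqrt{\Omega Y})^2\le\ell'D+Y$. Using (8), and $\|Z\|\le C\sqrt p$ for the cross term, we get

$$\beta\|X\delta\|^2\le\ell'D+Y+C\sqrt\rho\,D+o(n),\qquad\ell'=\ell\pm\frac{u\ell^2}p\sum_jw_jv_j^2+O(u^2+\rho).$$

Since $\operatorname{Ent}''=-1/v$, we have $2d_j\ge\delta_j^2/(v_j+2\rho)$ outside $J$, and $2d_j\ge\delta_j^2$ always. Choosing the better sign,

$$2\sigma''\ge\sum_{j\in J\setminus I}\delta_j^2+u\Big|\sum_{j\notin J}w_j\delta_j^2-\frac{\ell^2D}p\sum_jw_jv_j^2\Big|-C(u^2+\sqrt\rho)D-o(n).$$

Together with (12), this proves (11). ∎

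### 4.5. Proof of Theorem 2

Let $Q_a$ be the running maximum of $\lambda-\ell_a$. By (6) and (7),

$$Q_a=\lambda-\ell_a+o(1),\qquad Q_{a+1}-Q_a=\ell^2D/p+O(D^2/n^2)+o(1).\tag{13}$$

Take $N$ large in terms of $\lambda,c,t$, and set $\rho=\varepsilon^{1/150}$. We show by induction that, with probability tending to one, every stage is stable and has $G_a\le\varepsilon^{1/9}n$. Lemmas 1 and 3 give this at stage $0$. Suppose it holds for all $a<k$.

*The gap stays small.* For $a<k$, Lemma 4 gives $D\le C\varepsilon^{1/36}n\le\rho^4n$, so (11) applies. Stability and $v^2\le K$ imply $R(1)\ge\gamma D-8\varepsilon n$. Taking for $u$ a sufficiently small constant in (11), we deduce

$$D\le C(\sigma_a)_++C\varepsilon n+o(n).$$

If $\sigma_a\le0$, then $D\le C\varepsilon n$. In that case, apply Lemma 5 again with $u=0$ and with $(C\varepsilon)^{1/4}$ in place of $\rho$. This shows that in all cases $\sigma_a\ge-C\varepsilon^{9/8}n-o(n)$. Summing over at most $1/\varepsilon$ stages gives $G_k\le C\varepsilon^{1/8}n+o(n)\le\varepsilon^{1/9}n$.

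*The diffusion appears.* Lemmas 2 and 3 give $\sum_{a<k}\sigma_a=G_0-G_k\le o(n)$, and (7) gives $\sum_aD_a\le n+o(n)$. Summing (11) with $u=\rho^{1/4}$ yields

$$\sum_{a<k}R_a\le C\rho^{1/4}n+o(n).$$

For smooth $f$, expand $f(m_j+\delta_j)$ to second order and sum over $j\in A\cap U\setminus I$. By (a), the linear terms add up to $-\sum_{j\in A\cap I}f'(m_j)\xi_j+o(n)$. The definition of $R_a$ and (13) then give

$$\big|\nu_{a+1}(f)-\nu_a(f)+\kappa_a(f)-(Q_{a+1}-Q_a)\nu_a(\mathcal Lf)\big|\le C\|f\|_{C^3}\Big(\frac{R_a+\rho D}n+o(1)\Big).$$

By finite nets, this holds uniformly in $f$. Apply it to $P_{Q_k-Q_{a+1}}f$ and sum over $a<k$. Since $\max_{a<k}(Q_{a+1}-Q_a)\le C\rho^4$, we obtain (2) with error at most $C_f\rho^{1/4}+o(1)$.

*Stability persists.* Take $A=\{1,\dots,n\}$ and a smooth $f\ge K$ close to $K$. Dropping the removed mass in (2) and using Lemma 3 gives

$$\nu_k(K)\le\pi_{Q_k}(f)+C_f\rho^{1/4}+o(1).$$

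As $Q_k\ge q_t-o(1)$, Lemma 1 gives $c\ell_k^2\pi_{Q_k}(K)\le1-2\gamma+o(1)$. Choosing first $f$ and then $N$, stage $k$ is stable. This completes the induction.

*Accuracy.* We have $\beta\ell V=\ell-b$. So (10) and Lemma 2 give $\|\bar\mu\|^2=Q_k+O(\varepsilon^{1/18})+o(1)$. For a fresh sample $x$, with $\langle\cdot\rangle$ the average over a posterior sample $\mu'$,

$$\langle e^{\pm x^{\mathsf T}\mu'}\rangle=e^{\pm x^{\mathsf T}\bar\mu+(\lambda-\|\bar\mu\|^2)/2}+o(1).$$

To see this, square the difference and integrate over the noise in $x$, as in [3]. The result is an average of a continuous function of the inner products in (d), and that function vanishes when they all equal $\|\bar\mu\|^2$. Hence $\operatorname{sign}(x^{\mathsf T}\bar\mu)$ is asymptotically optimal, and $\mathcal P_k=\Phi(\|\bar\mu\|)+o(1)$.

All errors vanish when $p\to\infty$, then $N\to\infty$, then $t\to0$. A diagonal choice of $t$ and $N$ proves the theorem for a countable dense set of smooth $f$. Uniform approximation extends it to all continuous $f$. ∎

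### 4.6. Proof of Theorem 3

For $\nu\le\pi_q$ of mass $1-\eta$, put $F_\nu(s)=\nu(P_{s-q}v)-\varphi(s)$. This function is negative at $q$, positive at $\bar q$, and strictly increasing by (5). It therefore has a unique root. For $\nu=(1-\eta)\pi_q$, the root is $q_\eta$.

Request the labels of $S$ in the first $k=\lceil\eta N\rceil$ stages, and apply Theorem 2 with $A=S^c$. Only spot checks remove points from $A$, and all points unlabelled after stage $k$ lie in $A$. Hence

$$\varphi(Q_k)=\nu_0(P_{Q_k-Q_0}v)+o_P(1).$$

Every limit point $\nu$ of $\nu_0$ has mass $1-\eta$ and satisfies $\nu\le\pi_q$. By (1),

$$P_sv(\tanh h)=e^{-s/2}\operatorname{sech}(h)\,\mathbb E\operatorname{sech}(h+B_s),$$

which is strictly decreasing in $|h|$. So $F_{\nu^+}\le F_\nu\le F_{\nu^-}$, and the two bounds follow. They are attained by labelling the points with the smallest, respectively largest, $|m_j^0|$.

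If $q=0$, then $\nu^\pm=(1-\eta)\delta_0$. If $q>0$, then $\pi_q$ has a density, and both inequalities are strict for $\nu=(1-\eta)\pi_q$. ∎

### 4.7. Proof of Theorem 4

*Regularity of flows.* An atom $\kappa(\{s\}\times\cdot)$ is dominated by $\pi_s$. Its integral against $v$ is zero, because $\varphi$ is continuous and $\psi(q)=\varphi(q)$. So it vanishes. Thus $\nu_s$ is weakly continuous and $\eta_\kappa$ is continuous.

By (5), the constraint in (3) cannot hold on an interval without removals, so $\eta_\kappa$ is strictly increasing. Also, $\varphi(\bar q)=0$ forces $\eta_\kappa(\bar q)=1$.

*Strategies converge to flows.* Extra labels can only help. We may therefore assume that each stage requests $\lceil n/N\rceil$ new labels until none remain.

Take $A=\{1,\dots,n\}$ and any sequence of outcomes along which the errors in Theorem 2 vanish. A subsequence of $\sum_a\delta_{Q_a}\otimes\kappa_a$ converges weakly to a measure $\kappa$. Theorem 2 gives (3) at $\bar q$ and at every time that is not an atom. By right continuity, (3) holds everywhere, so $\kappa$ is a flow. Consequently, whenever $Q_a\to s$, we have $\nu_a\to\nu_s$ and $a/N\to\eta_\kappa(s)$.

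In Algorithm 1, continued to stage $N$, every requested point at position $x$ satisfies $\nu_a([0,x))\le2/N$. Spot checks have vanishing total mass. The limit flows of the algorithm are therefore greedy. Parts (i) and (ii) now follow from the next claim.

*A greedy flow $\kappa^\ast$ costs no more than any flow $\kappa$.* Put

$$W(s,x)=(\nu_s-\nu^\ast_s)([x,1]),\qquad\Delta=\max_sW(s,0)=\max_s\big(\eta_{\kappa^\ast}(s)-\eta_\kappa(s)\big)\ge0 .$$

The function $W$ is continuous. Indeed, both measures are atomless for $s>q$, and $|W|\le\eta_\kappa+\eta_{\kappa^\ast}$, which tends to $0$ as $s\downarrow q$.

We first show that $W\le\Delta$. Otherwise, for small $\theta>0$, the function $W(s,x)-\theta(s-q)$ has a maximum larger than $\Delta$, at a point $(s_0,x_0)$ with $s_0>q$. There,

$$\nu^\ast_{s_0}([0,x_0))\ge W(s_0,x_0)-W(s_0,0)>0 .$$

By continuity and greediness, at times near $s_0$ the measure $\kappa^\ast$ charges only $[0,x_1]$, for some $x_1<x_0$. Started in $[0,x_1]$, the diffusion reaches $x_0$ within time $r$ with probability $O(r^2)$.

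Let $f=1_{[x_0,1]}$. Then $P_rf$ is nondecreasing with values in $[0,1]$, so for small $r$,

$$W(s_0,x_0)\le(\nu_{s_0-r}-\nu^\ast_{s_0-r})(P_rf)+O(r^2)\le\max_xW(s_0-r,x)_++O(r^2)\le W(s_0,x_0)-\theta r+O(r^2).$$

This is a contradiction, so $W\le\Delta$.

Next, the equality $\nu_s(v)=\nu^\ast_s(v)$ reads

$$\int_0^12x\,\big(W(s,0)-W(s,x)\big)\,dx=0 .\tag{14}$$

At a time where $W(s,0)=\Delta$, this forces $W(s,\cdot)\equiv\Delta$. Since $W(s,1)=0$, we get $\Delta=0$, which proves the claim.

*Part (iii).* For $s$ near $q$ we have $\nu^\ast_s([0,\frac12))>0$, so removals occur only where $v\ge\frac34$. The constraint in (3) then gives $\frac34\,d\eta^\ast\le-d\varphi\le C\,ds$.

In the variable $h=\operatorname{artanh}m$, formula (1) bounds the density of $\delta_xP_r$ on $[0,1]$ by $Cr^{-1/2}$. The removed measure $\pi_s-\nu_s^\ast$ thus has density at most $C\sqrt{s-q}$ there. On $[0,\min(1,\sqrt s)]$, the density of $\pi_s$ is bounded below by a positive constant.

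Hence, for $s$ in some interval $(q,s_1]$, the measure $\nu^\ast_s$ charges every neighbourhood of $0$. By greediness, all removals up to time $s_1$ occur at $0$. Integrating $v$ in (3) gives (4).

Finally, random labelling is the flow $\nu_s=(\varphi(s)/\psi(s))\pi_s$. Suppose its cost equals $\eta^\ast(s)$ at some $s\in(q,\bar q)$. Then (14) gives $\pi_s-\nu^\ast_s=\eta^\ast(s)\pi_s$.

The left side is a mixture of kernels $\delta_xP_{s-u}$ with $u>0$. Greediness gives $v(x)\ge\varphi(s)>0$ for these kernels, and $x=0$ when $u\le s_1$. By (1) and dominated convergence, the density of this mixture relative to $\pi_s$ tends to $0$ as $m\to1$. This contradicts $\eta^\ast(s)>0$, so $Q^\ast(\eta)>q_\eta$. ∎

## 5. CONCLUDING REMARKS

On the isotropic two-class model, and up to $o(n)$ random labels, the size of a labelled set chosen in one shot determines the Bayes accuracy exactly when spectral clustering fails. Sequential choice improves on random labelling on both sides of that threshold. Uncertainty sampling, which can hurt a supervised learner [7], is optimal once both the uncertainty and the classifier make full use of the unlabelled data.

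Our upper bounds apply to every classifier. The matching constructions use exact posterior means, and we make no claim about their running time. We also leave open whether the auxiliary labels can be dropped from the lower bounds, and how much of the sequential gain the centered regularization of [1] can recover.
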